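# CutMarket: Pricing Every Parlay in Polynomial Time with the Capital of the Base Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logarithmic market scoring rule (LMSR) on $M$ binary events prices every parlay with worst-case loss $bM\ln 2$, but its prices are #P-hard. Recent tractable parlay market makers bound their loss only under assumptions about the traders. We remove these assumptions under the usual sportsbook rule: a parlay may be bought and sold back, but not sold short.

We introduce ***CutMarket***, a cost-function market maker for all $3^M-1$ parlays whose prices are computed by averaging over minimum cuts. It coincides with $M$ independent LMSRs until the first multi-leg parlay is bought. Its worst-case loss equals theirs, $bM\ln 2$, which is optimal including the constant. A trade of $\delta$ shares moves no price by more than $\delta/b$, whatever the number of legs.

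When the traded parlays have only YES legs, all prices come from one joint distribution, and such a parlay priced at $p$ has price impact at most $p\ln(1/p)/b$. With mixed YES and NO legs, prices exceed those of a joint distribution by a factor of at most two per additional leg. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient market maker with polynomial loss can lower this factor, and exact coherence is achievable precisely for supermodular payoffs. We also identify the distribution that the market learns from informed traders and give a polynomial rate of convergence.

## 1 Introduction

**Why parlays need a market maker.** A parlay pays one dollar if each of several events resolves in a named way. Its price carries information about dependence that single-event prices lack. Each parlay is also very thinly traded. One week of Kalshi data contains 11.4 million parlay trades spread over 5.76 million contracts, some with hundreds of legs [2]. Contracts this thin need an automated counterparty.

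**The capital problem.** An LMSR with liquidity $b$ loses at most $b\ln 2$ on one binary event [4]. Running one per parlay multiplies this amount by the number of parlays. A single LMSR on all $2^M$ joint outcomes loses at most $bM\ln 2$, the same as the base markets alone. In principle, then, parlays need no capital of their own.

**The computation problem.** The joint LMSR is #P-hard to price even for two-leg parlays [5]. Rana, Nadkarni, Moshrefi and Viswanath [1] asked for a tractable substitute that is liquid, coherent and informative, ideally with loss $O(M)$. Their ParlayMarket fits an Ising model to the order flow. Its stated bound on expected loss against informed traders is $O(M^2)$ plus a term linear in the number of trades.

The later LOPMM [2] obtains $O(M^2)$ for honest flow concentrated on short parlays, and $O(M)$ in expectation for honest flow under local dependence. It spends time $\Theta(5^k)$ on a $k$-leg trade. Neither analysis covers a trader who sets out to exploit the mechanism.

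**Counting versus maximizing.** The LMSR sums over all outcomes, but solvency depends only on the worst outcome. These two computations can differ greatly in difficulty. Suppose customers hold all-YES parlays together with arbitrary long and short positions in the base events. Then the worst outcome is a minimum cut, while no efficient approximation of the LMSR sum is known. We build a market out of the maximization alone and show that it gives up no capital and almost no liquidity.

**Our contributions.** Call the outstanding positions *long* if no multi-leg parlay is held net short. Call them *aligned* if, in addition, each multi-leg parlay held is all-YES or all-NO, possibly after renaming the two sides of some events. The contracts in the model of [1] are all-YES, so long positions in them are always aligned.

**Theorem 1 (Main result).** *For every $M$ and $b>0$, CutMarket lists all $3^M-1$ parlays and accepts every trade that leaves the positions long. The following hold for arbitrary order flow.*

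1. ***Time.*** *Costs and prices can be computed to additive error $\varepsilon$, with high probability, from $\mathrm{poly}(M,b,1/\varepsilon)$ minimum cuts. Each network has size linear in $M$ and the list of open positions.*
2. ***Capital.*** *The loss is at most $bM\ln2$ in every outcome. No market maker with equally liquid base markets has a smaller bound.*
3. ***Liquidity.*** *A trade of $\delta$ shares moves every price by at most $\delta/b$. Each base market is at least as liquid as an LMSR with parameter $b$.*
4. ***Coherence.*** *At all times there is a joint distribution $P$ such that every $k$-leg parlay $S$ has price between $P(S)$ and $2^{k-1}P(S)$. While only base contracts are held, every parlay is priced at the product of its leg prices.*
5. ***Aligned positions.*** *While the positions are aligned, every parlay has price exactly $P(S)$. A purchase that keeps them aligned has price impact at most $p\ln(1/p)/b$, where $p$ is the current price.*

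Three further results complete the picture.

- The factor $2^{k-1}$ is optimal up to a factor $k$ among all efficient market makers with polynomial loss, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 10).
- Under the same assumption, a family of bets admits an efficient coherent market maker with polynomial loss if and only if its payoffs are supermodular (Theorem 11). In particular, short sales cannot be added to part 5.
- After $O(M/\varepsilon^2)$ informed trades, no offered parlay is underpriced by more than $\varepsilon$, and every parlay with open interest is priced within $\varepsilon$ of its probability. This holds for every true distribution (Theorem 9).

| Mechanism | Computation | Loss bound | Flow covered | Short sales |
|---|---|---|---|---|
| One LMSR per parlay | polynomial | $b\ln2$ per parlay traded | arbitrary | yes |
| Joint LMSR [4] | #P-hard | $bM\ln 2$ | arbitrary | yes |
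| ParlayMarket [1] | Ising inference | $O(M^2)$ plus a per-trade term, expected | informed | yes |
| LOPMM [2] | $\Theta(5^k)$ for $k$ legs | $O(M^2)$ | honest, low-order | yes |
| CutMarket | polynomial | $bM\ln 2$ | arbitrary | base events only |

**Paper overview.** Section 2 reviews related work, and Section 3 fixes the model. Section 4 explains why the obvious designs still fail without short sales. Section 5 presents CutMarket and its guarantees, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Background and Related Work

**Cost-function market makers.** We use the convex cost-function framework of Abernethy, Chen and Vaughan [6]. Earlier combinatorial designs enforce only some of the no-arbitrage constraints [7], remove arbitrage with an integer-programming solver [8], or restrict the geometry of the contracts [9]. The designs in [7, 8] start from a sum of separate LMSRs, so their loss bounds grow with the number of listed contracts. On the empirical side, Moshrefi [3] finds that Kalshi's cross-game parlays carry a markup that grows with the number of legs.

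**Perturbed maximization.** Sampling by maximizing a randomly perturbed objective is the perturb-and-MAP method of Papandreou and Yuille [10]. Hazan and Jaakkola [11] showed that the expected maximum bounds the log-partition function from above. Shpakova and Bach [12] used this bound, with logistic noise and graph cuts, to learn log-supermodular models. On aligned positions our cost function is exactly this bound.

The cut construction goes back to Rhys [13]. Its half-integral extension is a form of roof duality [14, 15]. Our contribution is to use these objects as a market and to determine its liquidity, capital, markup and limit prices.

**Online learning.** Expected perturbed maxima are also the potentials behind follow-the-perturbed-leader [16, 17]. Hazan and Kale [18] applied that algorithm to submodular losses, with a stability bound that loses a factor of the dimension. In a market, this would mean quadratic capital at fixed liquidity.

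Our Lemma 5 is the shift argument of Wang, Hu, Muthukumar and Abernethy [19]. We add the observation that parlays satisfy their approximability condition with constant one, where their general bound for binary features is the dimension. The bound $p\ln(1/p)$ of Theorem 6 needs a different argument and, to our knowledge, is new.

## 3 Model and Design Objectives

### 3.1 Market Setting

**Contracts.** An outcome is a vector $x\in\{0,1\}^M$. A *leg* is a symbol $i$ (YES) or $\bar i$ (NO). For $z\in[0,1]^M$ we write $z_{\bar i}=1-z_i$. A *parlay* $S$ is a nonempty set of legs on distinct events, and we put

$$f_S(z)=\min_{\ell\in S}z_\ell .$$

On outcomes, this is the payoff of the parlay. One-leg parlays are the *base contracts*. For a distribution $P$ on outcomes, write $P(S)=\mathbb E_P f_S$.

**Books.** A *book* $q=(q_S)$ records the net shares sold in each parlay. Its *liability* is

$$q(z)=\sum_S q_Sf_S(z).$$

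The book is long if $q_S\ge0$ whenever $|S|\ge2$. For such $S$ we call $q_S$ the *open interest*. We write $e_S$ for the book consisting of one share of $S$.

### 3.2 Market Interface

The market opens at $q=0$. Moving the book from $q$ to $q'$ costs $C(q')-C(q)$, where $C$ is convex. The *price* of $S$ is $p_S(q)=\partial C/\partial q_S$, and its *price impact* is

$$\limsup_{\delta\downarrow0}\frac{p_S(q+\delta e_S)-p_S(q)}{\delta}.$$

A binary LMSR at price $p$ has impact $p(1-p)/b$.

A long-only market accepts a trade whenever $q'$ is long. Thus base contracts trade freely, every parlay can be bought, and a multi-leg parlay can be sold up to its open interest. A trader can still bet against $S$ by buying the $|S|$ disjoint parlays of the form "the first losing leg of $S$ is the $j$-th."

### 3.3 Design Objectives

We adapt the objectives of [1].

**Property 1: Liquidity.** Price impact should be $O(1/b)$ for every contract, and smaller for long shots. The formulation in [1] also bounds impact from below. We keep only the upper bound, which is the part that protects traders.

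**Property 2: Controlled loss.** The loss $q(x)-C(q)+C(0)$ should be $O(bM)$ for every reachable $q$ and every $x$. This implies the expectation and tail bounds requested in [1].

**Property 3: Coherent information aggregation.** Prices should be the probabilities of one joint distribution. They should start from independence and respond to the dependence that informed traders reveal.

## 4 Baseline Designs for Long-Only Parlay Markets

**Independent quotes.** Quoting the product of the leg prices allows unbounded loss on positively correlated events [1]. The attack uses only purchases, so banning short sales does not help.

**Fréchet quotes.** At the other extreme, one can maximize $q(z)$ plus $b$ times the sum of the binary entropies of the $z_i$, over $z\in[0,1]^M$. On long books this is a concave program, in the spirit of the Lovász-extension algorithm of [18], and it gives loss at most $bM\ln 2$. However, it prices every parlay at its cheapest leg. A parlay on ten fair coins opens at $1/2$, and nobody may short it. This fails Property 3.

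**The joint LMSR.** Its cost function is $b\ln\sum_x e^{q(x)/b}$. A standard reduction (see [20]) shows that it remains difficult on aligned books.

**Proposition 2 (LMSR on aligned books).** *Suppose the joint LMSR cost of aligned books of one- and two-leg parlays can be estimated to additive error $\varepsilon b$ in randomized time polynomial in the input size and $1/\varepsilon$. Then counting independent sets in bipartite graphs has a fully polynomial randomized approximation scheme.*

No such scheme is known. See [21] for recent subexponential progress.

## 5 CutMarket

### 5.1 Architecture

**Random scenarios.** Let $\sigma(t)=1/(1+e^{-t})$, and let $\xi_1,\dots,\xi_M$ be independent logistic variables, with distribution function $\sigma$. The market maker imagines an extra position $b\xi_i$ in each base event and finds the scenario in which it would owe the most. For a set $\mathcal Z$ of scenarios, define

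$$V(q,\xi)=\max_{z\in\mathcal Z}\big[q(z)+b\,\xi\cdot z\big],\qquad C(q)=\mathbb E\,V(q,\xi).\tag{1}$$

The function $C$ is convex. The maximizer $Z_q=Z_q(\xi)$ is almost surely unique, and

$$p_S(q)=\mathbb E\,f_S(Z_q).\tag{2}$$

**Two scenario sets.** *CutMarket* uses $\mathcal Z=\{0,\tfrac12,1\}^M$ and accepts long books. The value $\tfrac12$ lets a scenario leave an event undecided when the book pulls it both ways.

The *exact market* uses $\mathcal Z=\{0,1\}^M$ and accepts all books. It is always coherent, but in general it needs an integer-programming solver.

**Proposition 3 (One cut per scenario).** *Let $q$ be long. In CutMarket, $V(q,\xi)$ and a maximizer can be found by one minimum cut in a network with $O(M+\sum_{S:q_S\ne0}|S|)$ nodes and arcs. If $q$ is aligned, then $Z_q\in\{0,1\}^M$ almost surely, so the two markets have the same cost and the same prices at $q$.*

**Why logistic noise.** The logistic law satisfies $\mathbb E(t+\xi_i)_+=\ln(1+e^t)$. If only base contracts are held, (1) separates over events and gives

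$$C(q)=\sum_{i=1}^M b\ln\big(e^{q_{\{i\}}/b}+e^{q_{\{\bar i\}}/b}\big),\tag{3}$$

with independent coordinates of $Z_q$. An exchange that already runs $M$ LMSRs can therefore switch to CutMarket without changing any base price.

### 5.2 Coherence

Let $P_q$ be the law of the outcome obtained from $Z_q$ by replacing each $\tfrac12$ with an independent fair coin.

**Proposition 4 (Markup).** *In CutMarket, for every long book $q$ and every parlay $S$,*

$$P_q(S)\le p_S(q)\le 2^{|S|-1}P_q(S).$$

*Moreover:*

1. *If $q$ becomes aligned after $F$ shares in total are removed, then $p_S(q)-P_q(S)\le F/(2b)$. In particular, $p_S(q)=P_q(S)$ on aligned books.*
2. *Let $D_i$ be the total open interest in multi-leg parlays involving event $i$. Then $p_S(q)$, $P_q(S)$ and the product of the leg prices are within a factor $\exp(\sum_iD_i/b)$ of one another, where $i$ ranges over the events of $S$.*

A large markup thus requires positions that both conflict and are large on the scale of $b$.

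By convexity, a trade from $q$ to $q'$ costs at least $\sum_S(q'_S-q_S)p_S(q)$. If $q$ is aligned, this sum is the trade's expected payoff under $P_q$, so no trade is an arbitrage. At any other long book, the same conclusion holds for trades that sell no multi-leg parlay.

### 5.3 Liquidity

The joint LMSR can also be written as an expected perturbed maximum, using $2^M$ independent Gumbel variables. CutMarket uses only $M$ random variables. One might expect so little noise to leave sharp corners in $C$. In the directions of parlays it does not.

**Lemma 5 (Stability).** *In both markets, for every book $q$, parlay $S$, scenario $z$ and $\delta\ge0$,*

$$\Pr[Z_{q+\delta e_S}=z]\ \ge\ e^{-\delta/b}\Pr[Z_q=z].$$

*Consequently, buying or selling $\delta$ shares moves every price by at most $\delta/b$. In addition, a base contract at price $p$ has impact at most $p(1-p)/b$.*

**Intuition: one leg explains a loss.** In any scenario, the value of a parlay is the value of its weakest leg. Shifting the noise on that one leg by $\delta/b$ offsets the whole purchase. The number of legs never enters.

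An absolute bound says little about a parlay priced at a tenth of a cent. The next theorem gives a relative bound.

**Theorem 6 (Liquidity of long shots).** *In the exact market, for every book $q$, parlay $S$ and $\delta\ge0$,*

$$p_S(q+\delta e_S)\ \le\ p_S(q)^{\exp(-\delta/b)}.$$

*Hence the price impact at price $p$ is at most $p\ln(1/p)/b$. The same holds in CutMarket whenever $q$ and $q+\delta e_S$ are aligned. For each $p\in(0,1)$, the impact bound is approached as the number of legs grows.*

The joint LMSR has impact $p(1-p)/b$. Replacing counting by maximization therefore costs only a logarithmic factor in the odds, regardless of $M$, $|S|$ and the book.

### 5.4 Loss Bounds

**Proposition 7 (Optimal capital).** *Both markets lose at most $bM\ln2$, for every sequence of trades and every outcome. Conversely, suppose a market maker sells at a continuous running price and its base contracts have impact at most $p(1-p)/b$. Then its worst-case loss is at least $bM\ln2$.*

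The expectation in (1) has to be estimated, and traders might hope to accumulate the estimation errors. A paired estimator prevents this.

**Proposition 8 (Sampling without extra loss).** *For a long book $q$, using $O((1+b^2M/\varepsilon^2)\log(2/\beta))$ minimum cuts, one can compute a number $\widehat C(q)$ such that*

- *$|\widehat C(q)-C(q)|\le\varepsilon$ with probability at least $1-\beta$, and*
- *$\widehat C(q)\ge\max_xq(x)$ always.*

*A market that sets $\widehat C(0)=bM\ln2$, stores each estimate and charges differences of $\widehat C$ is path independent and never loses more than $bM\ln2$. A further $O((M+\log(1/\beta))/\varepsilon^2)$ cuts determine all prices to within $\varepsilon$, with probability at least $1-\beta$.*

Equation (3) and statements 3–8 together prove Theorem 1.

### 5.5 Convergence under Informed Trading

Let $P^*$ be an arbitrary true distribution, and put $p_S^*=P^*(S)$. Fix a *menu* of parlays that contains $\{i\}$ for every event $i$.

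**Informed trades.** An *$\varepsilon$-correction* is an accepted trade in one menu contract $S$ with $|p_S-p^*_S|>\varepsilon$. It moves the price toward $p_S^*$ without passing it, and it either has size at least $b\varepsilon$ or sells the entire open interest in $S$. A trader who moves the price as close to $p^*_S$ as the rules allow makes such a trade. Corrections may arrive in any order.

**The entropy of the mechanism.** For a distribution $P$ on outcomes, define

$$H(P)=\max\ \mathbb E[\xi\cdot X],$$

where the maximum is over couplings of the logistic vector $\xi$ with $X\sim P$. On product distributions, $H$ is the Shannon entropy. It plays the role here that Shannon entropy plays for the LMSR.

**Theorem 9 (Aggregation).**

1. *In either market, a sequence of $\varepsilon$-corrections starting from $q=0$ has length at most $3M/\varepsilon^2$. When none remains, $p_S\ge p_S^*-\varepsilon$ for every menu contract, and $|p_S-p_S^*|\le\varepsilon$ for base contracts and for every parlay with positive open interest. In the exact market, the two-sided bound holds on the whole menu.*

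*Now consider CutMarket with the menu of all-YES parlays. Suppose $M\ge2$ and $\gamma:=\min_{i\ne j}P^*(X_i=1,X_j=0)>0$.*

2. *Among the distributions that have the base marginals of $P^*$ and underprice no all-YES parlay, exactly one maximizes $H$. Call it $P^\circ$. When no $\varepsilon$-correction remains, each of the $3^M-1$ parlays satisfies*
$$|p_S-P^\circ(S)|\le\sqrt{6\varepsilon M}/\gamma .$$
3. *If $P^*$ is a product over a partition of the events, then so is $P^\circ$. If $P^*=P_q$ for some long all-YES book $q$, then $P^\circ=P^*$. These distributions $P_q$ form a set with nonempty interior in the simplex of all distributions on $\{0,1\}^M$.*

The market thus learns the least dependent distribution, as measured by $H$, that leaves no profitable purchase on the menu. The family it learns exactly has dimension $2^M-1$, compared with $O(M^2)$ for a pairwise model.

### 5.6 Computational Optimality

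The lower bounds do not assume a cost function. A *dealer* is any randomized algorithm that, in each round, posts a firm ask $a(g)$ for one share of each contract $g$ on a polynomial-size menu and is then told which share was bought. It runs in time polynomial in $M$ and the round number.

The dealer has *polynomial loss* if its loss never exceeds a fixed polynomial in $M$. It has *markup* $\Gamma$ and *slack* $\eta$ if the following holds with probability at least $0.9$ against every trader: in every round, some distribution $P$ satisfies

$$a(g)\le\Gamma\,\mathbb E_Pg+\eta\qquad\text{for all $g$ on the menu.}$$

For fixed $k$, CutMarket with $b=1/\eta$ gives a dealer for $k$-leg parlays with markup $2^{k-1}$ and slack $\eta$.

**Theorem 10 (A factor of two per leg is necessary).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $k\ge3$ and $\Gamma<2^{k-1}/k$, there is a constant $\eta>0$ such that no dealer for all $k$-leg parlays has polynomial loss, markup $\Gamma$ and slack $\eta$.*

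A payoff $g$ is *supermodular* if

$$g(1,1,y)+g(0,0,y)\ge g(1,0,y)+g(0,1,y)$$

for every two coordinates and every setting $y$ of the others. The next result is a market counterpart of the dichotomy for Boolean valued constraints [22].

**Theorem 11 (Which bets can be priced coherently).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a finite set $\mathcal G$ of rational-valued payoffs $\{0,1\}^k\to[0,1]$. Let the menu consist of the base contracts and every $g\in\mathcal G$ applied to every $k$-tuple of distinct events. Dealers with polynomial loss and markup $1$ exist for every inverse-polynomial slack if and only if every $g\in\mathcal G$ is supermodular.*

All-YES and all-NO parlays are supermodular. The mixed parlay $x_1(1-x_2)$ and the short position $1-x_1x_2$ are not. Offering either one on all pairs of events already rules out exact coherence.

## 6 Conclusion and limitations

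Under the sportsbook interface, an exchange can offer every parlay in polynomial time without adding capital to its base markets. The loss bound needs no model of the traders or of the true distribution, and liquidity does not deteriorate with the number of legs. Prices are exactly coherent on aligned books. Elsewhere, their worst-case markup grows at the lowest exponential rate available to an efficient mechanism, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

There are three limitations. First, aggregation in CutMarket is one-sided. A parlay with no open interest can remain overpriced, and a long all-YES book cannot express negative correlation. We do not claim that the exactly learned family contains the Ising or Gaussian models of [1]. The exact market removes this limitation at the cost of solving integer programs.

Second, sampling gives additive accuracy, so very small prices are resolved only to a chosen tick. Third, we have not run the mechanism on market data. How close real mixed-leg books are to being aligned is an empirical question, and it determines how much of the worst-case markup would appear in practice.

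## A Mathematical Proofs

**Common facts.** Two distinct scenarios tie in (1) only when $\xi$ lies on a hyperplane, so $Z_q$ is almost surely unique. Where it is unique, $\partial V/\partial q_S=f_S(Z_q)$. Since $V$ is $1$-Lipschitz in $q_S$, dominated convergence gives (2).

Renaming the two sides of event $i$ replaces $(z_i,\xi_i)$ by $(1-z_i,-\xi_i)$. This preserves the law of $\xi$ and changes the objective by a mean-zero term that does not depend on $z$. We may therefore rename sides freely.

### A.1 Proof for Section 4

*Proof of Proposition 2.* Take a bipartite graph with sides $U,W$, and create one event per vertex. The book with liability

$$q(x)=\lambda\sum_{uw\in E}(x_ux_w-x_u)\qquad(u\in U,\ w\in W)$$

is aligned. Its value is $0$ if $\{u\in U:x_u=1\}\cup\{w\in W:x_w=0\}$ is independent, and at most $-\lambda$ otherwise.

Let $I\ge1$ be the number of independent sets. For $\lambda\ge b\ln(2^M/\varepsilon)$, the sum $\sum_xe^{q(x)/b}$ lies in $[I,I+\varepsilon]$. An additive $\varepsilon b$ estimate of the cost therefore determines $I$ within a factor $e^{2\varepsilon}$. ∎

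### A.2 Proofs for Subsections 5.1 and 5.2

*Proof of Proposition 3.* Introduce a variable $u_\ell\in\{0,1\}$ for each of the $2M$ legs. Associate with $u$ the scenario $z_\ell=\frac12(u_\ell+1-u_{\bar\ell})$, and put

$$g_S(u)=\frac12\prod_{\ell\in S}u_\ell+\frac12\prod_{\ell\in S}(1-u_{\bar\ell}).$$

An average of minima is at most the minimum of the averages. Hence $g_S(u)\le f_S(z)$, with equality when $|S|=1$.

Conversely, every $z\in\{0,\frac12,1\}^M$ arises from $u_\ell=\mathbf 1[z_\ell=1]$. For this $u$ we have $1-u_{\bar\ell}=\mathbf 1[z_\ell\ge\frac12]$, so $g_S(u)=f_S(z)$ for all $S$. Since $q$ is long, it suffices to maximize $\sum_Sq_Sg_S(u)+b\,\xi\cdot z$ over $u$.

Up to a constant, this objective is a sum of rewards $c\ge0$, each earned when a given set of variables is all ones or all zeros. Linear terms of either sign have this form. Make a node for each variable, and let the source side of a cut mean $1$.

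- For an all-ones reward, add a node with an arc of capacity $c$ from the source and infinite arcs to its variables.
- For an all-zeros reward, add a node with infinite arcs from its variables and an arc of capacity $c$ to the sink.

The cheapest cut consistent with $u$ costs exactly the rewards that $u$ forgoes. A minimum cut therefore gives a maximizer.

Now let $q$ be aligned, and rename sides accordingly. For every half-integral $z$ and every all-YES or all-NO parlay $S$,

$$f_S(z)=\tfrac12f_S(\lfloor z\rfloor)+\tfrac12f_S(\lceil z\rceil).$$

The objective at $z$ is thus the average of its values at $\lfloor z\rfloor$ and $\lceil z\rceil$. A unique maximizer must be integral. ∎

*Proof of Proposition 4.* Write $Z=Z_q$. We have $P_q(S)=\mathbb E\prod_{\ell\in S}Z_\ell$ and $p_S=\mathbb E\min_{\ell\in S}Z_\ell$. The product and the minimum agree unless the minimum is $\frac12$. In that case the product lies in $[2^{-|S|},\frac12]$. This proves the displayed bounds.

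For item 1, start from the aligned book and add back the removed shares. Proposition 3 and Lemma 5 (proved below, independently) show that $Z$ is integral with probability at least $e^{-F/b}$. Hence

$$p_S-P_q(S)\le\tfrac12(1-e^{-F/b})\le F/(2b).$$

For item 2, rename sides so that $S$ is all-YES. Put $h_i=q_{\{i\}}-q_{\{\bar i\}}$. Let $d_\ell$ be the open interest in multi-leg parlays containing the leg $\ell$, so that $D_i=d_i+d_{\bar i}$. Raising $z_i$ by $s>0$ changes the objective by an amount between

$$s(h_i+b\xi_i-d_{\bar i})\quad\text{and}\quad s(h_i+b\xi_i+d_i).$$

So $Z_i=1$ if $h_i+b\xi_i>d_{\bar i}$, and $Z_i=0$ if $h_i+b\xi_i<-d_i$. By independence of the $\xi_i$, all three quantities in item 2 lie between

$$\prod_{i\in S}\sigma\Big(\frac{h_i-d_{\bar i}}b\Big)\quad\text{and}\quad\prod_{i\in S}\sigma\Big(\frac{h_i+d_i}b\Big).$$

The claim follows because $\ln\sigma$ is $1$-Lipschitz. ∎

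### A.3 Proofs for Subsection 5.3

*Proof of Lemma 5.* Rename sides so that $S$ is all-YES. Given $z$, choose $i\in S$ with $z_i=f_S(z)$. Suppose $z$ is the unique maximizer for $(q,\xi)$.

Add $\delta$ shares of $S$, and lower $\xi_i$ by $\delta/b$. The objective at a scenario $y$ changes by $\delta(f_S(y)-y_i)$. This is at most $0$ everywhere and equals $0$ at $z$, so $z$ remains the unique maximizer. The logarithm of the logistic density is $1$-Lipschitz, so the translation multiplies probabilities by at least $e^{-\delta/b}$. This proves the inequality.

The two laws are therefore within total variation distance $1-e^{-\delta/b}\le\delta/b$. By (2), so is every price. The statement for sales follows by exchanging the two books.

For the base contract $\{i\}$, condition on all $\xi_j$ with $j\ne i$. As a function of $t=\xi_i+q_{\{i\}}/b$, the value $V/b$ is convex and piecewise linear, with slope $(Z_q)_i$. This slope rises from $0$ to $1$ through values in $\{0,\frac12,1\}$. Apart from ties, it equals $\frac12\mathbf 1[t>\theta_1]+\frac12\mathbf 1[t>\theta_2]$ for some thresholds $\theta_1\le\theta_2$.

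Hence $p_{\{i\}}=\mathbb E\,\sigma(q_{\{i\}}/b-\Theta)$ for a random variable $\Theta$ whose law does not depend on $q_{\{i\}}$. Since $\sigma'=\sigma(1-\sigma)$, Jensen's inequality bounds the derivative by $p_{\{i\}}(1-p_{\{i\}})/b$. ∎

*Proof of Theorem 6.* Assume $S=\{1,\dots,k\}$, and put $t=\delta/b$ and $r=e^{-t}\in(0,1]$. Condition on $\xi_{k+1},\dots,\xi_M$. Since $p\mapsto p^r$ is concave, it suffices to prove the inequality for the conditional probabilities.

**A triangular description of winning.** For $T\subseteq S$, let $a_T$ be the maximum of

$$q(x)/b+\sum_{j>k}\xi_jx_j$$

over outcomes $x$ in which the losing legs of $S$ are exactly $T$. Up to a null set, $S$ wins in $Z_{q+\delta e_S}$ if and only if

$$\sum_{i\in T}\xi_i\ \ge\ a_T-a_\varnothing-t\qquad\text{for every nonempty }T\subseteq S.$$

Group these constraints by the least element of $T$. They become $\xi_i\ge\theta_i-t$ for $i=1,\dots,k$, where

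$$\theta_i(\xi_{i+1},\dots,\xi_k)=\max_{T:\ \min T=i}\Big(a_T-a_\varnothing-\sum_{j\in T\setminus\{i\}}\xi_j\Big).$$

Each $\theta_i$ is nonincreasing in its arguments and does not depend on $t$.

Let $u^t_j(\xi_{j+1},\dots,\xi_k)$ be the probability, over $\xi_1,\dots,\xi_j$, that the first $j$ of these $k$ constraints hold. Then $u_j^t$ is nondecreasing in its arguments, and $u_0^t=1$. We prove $u_j^t\le(u_j^0)^r$ by induction on $j$. The case $j=k$ is the desired inequality.

**One coordinate.** The logistic tail is $R(\theta)=1/(1+e^\theta)$. Bernoulli's inequality $(1+y)^r\le1+ry$ gives

$$R(\theta-t)=\frac1{1+re^\theta}\le R(\theta)^r.\tag{4}$$

**The induction step.** Fix $\xi_{j+1},\dots,\xi_k$, which fixes $\theta_j$. Taking expectations over $\xi_j$,

$$\begin{aligned}
u_j^t&=R(\theta_j-t)\ \mathbb E\big[u_{j-1}^t\mid\xi_j\ge\theta_j-t\big]\\
&\le R(\theta_j)^r\ \mathbb E\big[(u_{j-1}^0)^r\mid\xi_j\ge\theta_j-t\big]\\
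&\le R(\theta_j)^r\ \big(\mathbb E[u_{j-1}^0\mid\xi_j\ge\theta_j-t]\big)^r\\
&\le R(\theta_j)^r\ \big(\mathbb E[u_{j-1}^0\mid\xi_j\ge\theta_j]\big)^r=(u_j^0)^r .
\end{aligned}$$

The first inequality uses (4) and the induction hypothesis. The second is Jensen's inequality. The third holds because $u^0_{j-1}$ is nondecreasing in $\xi_j$.

Letting $\delta\downarrow0$ gives the impact bound, and Proposition 3 transfers both bounds to aligned books in CutMarket.

**Sharpness.** Take base positions $h$ that price each of the $k$ legs at $\pi=p^{1/k}$. After the purchase, $S$ wins exactly when $\sum_{i\in S}\max(0,-\xi_i-h_i/b)\le t$. This has probability

$$\pi^k+tk\,\pi(1-\pi)\,\pi^{k-1}+O(t^2).$$

The impact is therefore $pk(1-p^{1/k})/b$, which tends to $p\ln(1/p)/b$ as $k\to\infty$. ∎

### A.4 Proofs for Subsection 5.4

*Proof of Proposition 7.* Every outcome $x$ is a scenario, and $\mathbb E\xi=0$. Hence $C(q)\ge q(x)$. By (3), $C(0)=bM\ln2$, so

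$$q(x)-C(q)+C(0)\le bM\ln2 .$$

For the converse, a trader visits the events in turn. In each, she buys $L$ shares of a side whose current price is at most $\frac12$. The log-odds of that side grow at rate at most $1/b$, so its price after $s$ shares is at most $\sigma(s/b)$. If all her chosen sides win, she gains at least

$$M\int_0^L\big(1-\sigma(s/b)\big)\,ds,$$

which tends to $bM\ln2$ as $L\to\infty$. ∎

*Proof of Proposition 8.* Let $Y=\frac12\big(V(q,\xi)+V(q,-\xi)\big)$. By symmetry, $\mathbb EY=C(q)$. Evaluating both objectives at the same outcome $x$ shows that $Y\ge q(x)$ always.

The function $V$ is $b$-Lipschitz in each $\xi_i$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}Y\le\operatorname{Var}V\le b^2M\operatorname{Var}\xi_1=O(b^2M).$$

Let $\widehat C(q)$ be a median of $O(\log(2/\beta))$ means, each of $O(1+b^2M/\varepsilon^2)$ fresh copies of $Y$. It has the stated accuracy and inherits the lower bound.

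Payments telescope to $\widehat C(q)-bM\ln2$ at the final book $q$. This proves the loss bound however the traders adapt to earlier quotes. The statement about prices follows from (2), Hoeffding's inequality and a union bound over the $3^M-1$ parlays.

Finite precision is harmless. Rounding each $\xi_i$ by at most $\tau$ preserves $Y\ge q(x)$ and changes $Y$ by at most $bM\tau$. It changes the maximizer only if two scenarios have values within $bM\tau$ of each other. The logistic density is at most $\frac14$, so this has probability at most $9^MM\tau$. Polynomially many bits therefore suffice. ∎

### A.5 Proof for Subsection 5.5

*Proof of Theorem 9.* Put $K=bM\ln2$ and

$$G(q)=C(q)-\mathbb E_{P^*}q(X).$$

Then $G$ is convex, $G(0)=K$ and $\partial G/\partial q_S=p_S-p^*_S$. Also,

$$G(q)\ \ge\ \max_xq(x)-\mathbb E_{P^*}q(X)\ \ge\ 0.\tag{5}$$

**Counting corrections.** No correction increases $G$. By Lemma 5, a correction of size at least $b\varepsilon$ decreases it by at least

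$$\int_0^{b\varepsilon}(\varepsilon-s/b)\,ds=b\varepsilon^2/2 .$$

There are thus at most $2M\ln2/\varepsilon^2$ such corrections. Each smaller correction closes a position, and we charge it to the purchase that opened that position. That purchase had size at least $b\varepsilon$. The total is at most $4M\ln2/\varepsilon^2\le3M/\varepsilon^2$.

By Lemma 5 again, a trade of size at most $b\varepsilon$ cannot overshoot an error larger than $\varepsilon$. A correction therefore exists whenever such an error points in a direction in which trading is allowed. This proves item 1.

**Positions stay bounded.** From now on, books are long and all-YES unless stated otherwise. Suppose $G(q)\le K$.

Let $P^\uparrow$ be the law of $(\mathbf 1[U\le p^*_{\{i\}}])_i$ for a single uniform variable $U$. It has the base marginals of $P^*$. For $|S|\ge2$,

$$P^\uparrow(S)=\min_{i\in S}p^*_{\{i\}}\ge p_S^*+\gamma .$$

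Since $\max_xq(x)\ge\mathbb E_{P^\uparrow}q$, inequality (5) gives $\sum_{|S|\ge2}q_S\le K/\gamma$.

Next apply (5) to the outcome $x_i=\mathbf 1[q_{\{i\}}>0]$. Every base marginal lies in $[\gamma,1-\gamma]$, so $\gamma\sum_i|q_{\{i\}}|\le K+K/\gamma$. As $\gamma\le\frac12$, we obtain

$$\|q\|_1\le2K/\gamma^2.\tag{6}$$

Hence $G$ has a minimizer $q^\circ$ among long all-YES books. Put $P^\circ=P_{q^\circ}$. The optimality conditions, which are necessary and sufficient, are

$$P^\circ(S)\ge p_S^*\ \text{ for every all-YES }S,\quad\text{with equality if }|S|=1\text{ or }q^\circ_S>0.\tag{7}$$

**The limit maximizes $H$.** By (7), $P^\circ$ satisfies the constraints of item 2. Any other $P$ satisfying them has $\mathbb E_Pq^\circ\ge\mathbb E_{P^\circ}q^\circ$. For any coupling of $\xi$ with $X\sim P$, we have $b\,\xi\cdot X\le V(q^\circ,\xi)-q^\circ(X)$. Therefore

$$b\,\mathbb E[\xi\cdot X]\ \le\ C(q^\circ)-\mathbb E_{P^\circ}q^\circ\ =\ b\,\mathbb E[\xi\cdot Z_{q^\circ}].\tag{8}$$

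Equality forces $X=Z_{q^\circ}$ almost surely. So $P^\circ$ is the unique maximizer of $H$, and in particular it does not depend on the choice of $q^\circ$.

**Distance from the limit.** Let $q$ be reached by corrections, with none remaining. Then $G(q)\le K$. Convexity, item 1 and (6) give

$$G(q)-G(q^\circ)\le\sum_S(p_S(q)-p_S^*)(q_S-q_S^\circ)\le\varepsilon\big(\|q\|_1+\|q^\circ\|_1\big)\le\frac{4\varepsilon K}{\gamma^2}.$$

Now let $C$ denote the cost function of the exact market, which has the same cost and prices at $q$ and $q^\circ$. For an arbitrary book $q'$, define

$$\Delta(q')=C(q')-C(q^\circ)-\sum_S(q'_S-q^\circ_S)P^\circ(S).$$

Convexity gives $\Delta\ge0$ everywhere, and (7) gives $\Delta(q)\le G(q)-G(q^\circ)$.

Take any parlay $T$, with legs of either kind, and put $d=p_T(q)-P^\circ(T)$. This is the derivative of $\Delta$ at $q$ along $e_T$, and by Lemma 5 that derivative is $1/b$-Lipschitz. Hence

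$$0\le\Delta(q-bd\,e_T)\le\Delta(q)-bd^2/2 .$$

It follows that $d^2\le8\varepsilon M\ln2/\gamma^2\le6\varepsilon M/\gamma^2$, which proves item 2.

**Exact recovery.** Suppose $P^*$ is a product over blocks of events. Minimize $G$ within each block, using (3) for blocks with one event, and add the resulting books. The scenario then has independent blocks, so (7) holds for all parlays, including those that meet several blocks. Thus $P^\circ$ is a product.

If $P^*=P_q$, then $q$ itself satisfies (7), and so $P^\circ=P^*$.

Finally, we show that $q\mapsto P_q$ is injective. Every outcome is the maximizer on a nonempty open set of $\xi$, so $P_q$ has full support. Suppose $P_q=P_{q'}$, and take this distribution as $P^*$. The equality case of (8) gives $Z_q=Z_{q'}$ almost surely.

The Lipschitz function $V(q,\cdot)-V(q',\cdot)$ then has zero gradient almost everywhere, so it is constant. Hence $q(x)-q'(x)$ is the same for all outcomes, and $x=0$ shows that it is zero. Multilinear representations are unique, so $q=q'$.

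The map $q\mapsto P_q$ is continuous by Lemma 5. The cone of long all-YES books and the simplex both have dimension $2^M-1$. By invariance of domain, the image has nonempty interior. ∎

### A.6 Proofs for Subsection 5.6

**CutMarket as a dealer.** Use Proposition 8 with accuracy $\eta/4$ and failure probability $1/(20n^2)$ for the $n$-th estimate. With probability at least $0.9$, all estimates are accurate. By Lemma 5, one share of $S$ then costs at most $p_S+1/(2b)+\eta/2$. With $b=1/\eta$, Proposition 4 gives markup $2^{k-1}$ and slack $\eta$.

Both lower bounds use the standard conversion of an online guarantee into an offline algorithm.

**Lemma 12 (A dealer estimates the worst outcome).** *Suppose a dealer has loss at most $K\ge1$, markup $\Gamma$ and slack $\eta$. Let $\mu$ be a given distribution on its menu, and put $v=\max_x\mathbb E_{g\sim\mu}g(x)$. From $\lceil10K/\eta\rceil$ rounds one can compute a number $A$ such that, with probability at least $0.8$,*

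$$v-\eta\le A\le\Gamma v+\eta .$$

*Proof.* In each round, buy one share of an independently drawn $g\sim\mu$. Let $A$ be the largest value of the average ask $\mathbb E_{g\sim\mu}a(g)$ over the rounds. The upper bound holds with probability at least $0.9$ by the definition of markup.

For the lower bound, fix an outcome attaining $v$. Let $N$ count the purchases made before the average ask first reaches $v-\eta$. In that outcome, each of these purchases has conditional expected gain at least $\eta$. Their total gain never exceeds $K$, so $\eta\,\mathbb EN\le K$. By Markov's inequality, the probability that $N$ equals the full number of rounds is at most $0.1$. ∎

*Proof of Theorem 10.* We use Chan's theorem [23] in the following form. For every $k\ge3$ there is a Boolean predicate of arity $k$ with $w\le2k$ satisfying assignments and the following property. For every $\varepsilon>0$, given a list of constraints that each apply the predicate to literals of $k$ distinct variables, it is NP-hard to distinguish these two cases:

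- some assignment satisfies at least a $1-\varepsilon$ fraction of the constraints;
- every assignment satisfies at most a $w/2^k+\varepsilon$ fraction.

Let $\mu$ choose a uniform constraint and then a uniform one of its $w$ satisfying patterns, viewed as a $k$-leg parlay. The patterns of one constraint are disjoint. So $v\ge(1-\varepsilon)/(2k)$ in the first case, and $v\le2^{-k}+\varepsilon$ in the second.

Since $\Gamma2^{-k}<1/(2k)$, we can choose constants $\varepsilon,\eta>0$ with

$$\Gamma(2^{-k}+\varepsilon)+\eta<\frac{1-\varepsilon}{2k}-\eta .$$

Lemma 12 then distinguishes the two cases in randomized polynomial time. ∎

*Proof of Theorem 11.* Suppose every $g\in\mathcal G$ is supermodular. Use (1) with $\mathcal Z=\{0,1\}^M$, taking $q(x)$ to be the total payoff sold. The objective is supermodular, so it can be maximized in polynomial time [24]. Prices are expectations under the law of $Z_q$. The loss bound and the estimator of Appendix A.4 apply unchanged.

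To bound price impact, consider a purchase of $\delta$ shares of $g$ and a current maximizer $z$. Shift $\xi_i$ by $(2z_i-1)\delta/b$ on each of the $k$ events of $g$. Relative to $z$, an outcome that differs from $z$ on these events gains at most $\delta$ from the purchase and loses at least $\delta$ from the shift. Thus $z$ remains the maximizer. As in Lemma 5, prices move by at most $k\delta/b$. Taking $b=k/\eta$ gives a dealer with markup $1$ and slack $\eta$.

Conversely, suppose some $g\in\mathcal G$ is not supermodular. After reordering its coordinates, there is a setting $y^0$ with

$$\kappa:=g(1,0,y^0)+g(0,1,y^0)-g(0,0,y^0)-g(1,1,y^0)>0 .$$

Put $\alpha=g(1,1,y^0)-g(0,0,y^0)$ and $c=2g(0,0,y^0)$. For $s,t\in\{0,1\}$,

$$g(s,t,y^0)+g(t,s,y^0)-\alpha(s+t)-c=\kappa\,\mathbf 1[s\ne t].$$

Given a graph with $m$ edges, create one event per vertex and $k-2$ further events $y$. Define

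$$Q(x,y)=\sum_{uv\in E}\big[g(x_u,x_v,y)+g(x_v,x_u,y)-\alpha(x_u+x_v)-c\big]-2m\|y-y^0\|_1 .$$

Moving $y$ away from $y^0$ gains at most $2m$ in the sum and loses at least $2m$ in the last term. So $\max Q$ equals $\kappa$ times the size of a maximum cut.

Up to a known additive constant, $Q$ is a nonnegative combination of menu contracts with total weight at most $2km\le kM^2$. Normalize these weights to obtain $\mu$. Lemma 12, with $\Gamma=1$ and $\eta=\kappa/(3kM^2)$, determines the size of a maximum cut exactly. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
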